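# On the Traps Created by Labels in Semi-supervised Expectation Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sula and Zheng showed that labeled samples bring a step of population Expectation Maximization (EM) closer to the true parameters than the unsupervised step from the same point. We show that this advantage does not extend to trajectories: correct labels can destroy global convergence. Consider three equally weighted unit-variance Gaussians at a large spacing $\Delta$, fitted with learned weights. Without labels, EM is known to converge from all distinct initial means. We prove that every label fraction between $e^{-\Delta^2/50}$ and $(g_*-o(1))\Delta^{-4}$, where $g_*=0.1124\ldots$, creates a spurious local maximum that relabeling cannot remove. The constant $g_*$ is exact. For any number of equally weighted components on the line, a fraction $(\frac12+o(1))\Delta^{-4}$ gives convergence from every initialization in polynomially many steps, provided the components are sorted after each step. With fixed weights, the threshold has order $\Delta^{-1}$.

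## I. Introduction

Labels are expensive, so a mixture model is often fitted to a few labeled samples and many unlabeled ones. Sula and Zheng [1] quantified the benefit of the labels for population EM. In a Gaussian mixture, they multiply the error of each updated mean by a factor smaller than one. The conclusion drawn in [1] is that labels speed up EM and can make it converge when it otherwise would not. The complete convergence analysis there concerns two symmetric components. We ask how far these conclusions hold with more components. Our contributions are as follows.

- We construct a correctly specified mixture on which unsupervised EM converges, while semi-supervised EM from the same open set of initial points is trapped. The trapped components are in the correct order, so the failure is not a permutation of the labels.
- We determine the label fraction that removes all such traps at separation $\Delta$. It has order $\Delta^{-4}$ with learned weights and order $\Delta^{-1}$ with the fixed weights of [1], uniformly in the number of components. For three equally spaced components with learned weights, we find the exact constant.

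Earlier work mostly concerns unsupervised EM. Xu *et al.* [3] and Daskalakis *et al.* [4] proved global convergence for two balanced Gaussians. Jin *et al.* [5] found spurious local maxima for three components with fixed weights, and Chen *et al.* [6] described the structure of such maxima. Local convergence for separated mixtures was proved in [7], [8]. Xu *et al.* [9] showed that learning the weights can remove spurious maxima. Recently, Balanov and Bendory [10, Theorem 3.6] proved that for univariate Gaussian mixtures with known common variance, population EM with learned weights and the correct number of components converges to the truth, up to permutation, from all positive weights and distinct means. They also exhibited a saddle point whose instability is exponentially weak, and which sampling noise can turn into a local maximum.

In the semi-supervised setting, Corduneanu and Jaakkola [11] followed fixed points as the weight of the labels varies. Wang *et al.* [12] analyzed the symmetric two-component model, and Li *et al.* [13] studied local rates with a rare class. We know of no earlier result showing that labels create correctly ordered traps, or giving convergence from all initializations for many components with a vanishing label fraction.

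Our construction borrows the configuration of [5], [10], in which one component covers two clusters and two components share a third. It also uses the quartic flatness of an overfitted Gaussian likelihood [14]. Our upper bound works with Lindsay's gradient function [15], as does [10], but replaces zero counting by a differential inequality.

## II. Expectation Maximization and Maximum Likelihood

### A. Maximum Likelihood Estimation

We observe $m$ copies of a pair $(X,Y)$ and $n$ copies of $Y$ alone. The label fraction is $\gamma=m/(m+n)$, and $\bar\gamma=1-\gamma$. As $m,n\to\infty$ with $\gamma$ fixed, the normalized log-likelihood of a parameter $z$ tends to
$$\gamma\,\mathbb E\log p_{XY}(X,Y;z)+\bar\gamma\,\mathbb E\log p_Y(Y;z).\tag{1}$$

### B. Expectation Maximization

The population EM update $M_\gamma(z)$ maximizes over $z'$ the function
$$Q(z';z)=\gamma\,\mathbb E\log p_{XY}(X,Y;z')+\bar\gamma\,\mathbb E\sum_kp_{X|Y}(k|Y;z)\log p_{XY}(k,Y;z').$$
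One step increases (1) by at least $Q(M_\gamma(z);z)-Q(z;z)$ [2].

## III. Model

### A. Gaussian mixture model

Let $X$ be uniform on $\{1,\dots,K\}$ and $Y=\mu_X+Z$, where $Z$ is an independent standard normal variable with density $\phi$. The mixture is *$\Delta$-separated* if $\mu_{k+1}-\mu_k\ge\Delta$ for all $k$.

The parameter $z=(\theta,w)$ consists of means $\theta_k$ and weights $w_k>0$ with $\sum_kw_k=K$. The mixing probabilities are $w_k/K$, and the truth is $z_*=(\mu,\mathbf 1)$. Write $e_k=\theta_k-\mu_k$ and
$$p_*(y)=\sum_k\phi(y-\mu_k),\qquad p(y)=\sum_kw_k\phi(y-\theta_k),\qquad q_k(y)=\frac{w_k\phi(y-\theta_k)}{p(y)}.$$
Up to an additive constant, $K$ times (1) equals
$$\mathcal L(z)=\gamma\sum_k\Big(\log w_k-\frac{e_k^2}2\Big)+\bar\gamma\int p_*\log p.$$

### B. Learned and fixed weights

The update of the means is given by
$$c_k=\int q_kp_*,\qquad \nu_k=\gamma+\bar\gamma c_k,\qquad \theta_k^+=\frac{\gamma\mu_k+\bar\gamma\int y\,q_kp_*}{\nu_k}.\tag{2}$$
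With *learned weights*, $w_k^+=\nu_k$. With *fixed weights*, as in [1], $w=\mathbf 1$ throughout.

In both cases $\theta_k^+-\mu_k$ is $\beta_k=\bar\gamma c_k/\nu_k$ times its value at $\gamma=0$. This is the coefficient of [1, Theorem 1]. Likewise $\nu_k-1=\bar\gamma(c_k-1)$. Thus labels shrink the one-step error in every coordinate.

### C. Sorted EM

Exchanged labels are an elementary obstacle to convergence. For true means $\pm\Delta/2$ and equally weighted fitted means $(-\theta,\theta)$, the update is $\theta^+=\gamma\Delta/2+\bar\gamma\,\mathbb E[Y\tanh(\theta Y)]$. It preserves $\{\theta\le-1\}$ for fixed $\gamma<1/2$ and large $\Delta$.

*Sorted EM* removes this obstacle. After each step, it permutes the pairs $(\theta_k,w_k)$ so that $\theta_1\le\dots\le\theta_K$. We call such a point *ordered*. Sorting preserves $p$ and, by the rearrangement inequality, maximizes $\mathcal L$ over all relabelings.

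## IV. Main Results

A *trap* is an open set $\mathcal U$ of parameters with the following properties:

- $\mathcal U$ contains a local maximum of $\mathcal L$, and $M_\gamma(\mathcal U)\subset\mathcal U$.
- At every point of $\mathcal U$, the fitted means are strictly increasing, and none is within $\Delta/3$ of $\mu_1$ or $\mu_2$.

EM and sorted EM coincide on a trap. Define
$$G(\omega)=\frac{8\omega^2(1-\omega)^3}{(1+\omega)^3},\qquad g_*=\max_{0\le\omega\le1}G(\omega)=0.1124\ldots$$
The maximum is attained at $\omega_*=(\sqrt{13}-3)/2$.

**Theorem 1.** *Let $K=3$ and $\mu=(-\Delta,0,\Delta)$. Fix $g\in(0,g_*)$. There is an absolute constant $c_0>0$ such that, for all sufficiently large $\Delta$, population EM has a trap*

1. *with learned weights, whenever $e^{-\Delta^2/50}\le\gamma\le g\Delta^{-4}$;*
2. *with fixed weights, whenever $e^{-\Delta^2/50}\le\gamma\le c_0\Delta^{-1}$.*

*For every $K>3$, the same holds for some $\Delta$-separated mixture.*

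For the converse, let $B(z)=\sum_k(e_k^2/2-\log w_k)$. We say that sorted EM *converges globally* if for every initial point $z^0$ there is a time $T$ such that
$$T\le1+\frac{2K\Delta^2B(z^0)}{\gamma^2},\qquad \|z^{t+1}-z_*\|_\infty\le(1-\gamma)e^{-\Delta^2/32}\|z^t-z_*\|_\infty\quad(t\ge T).\tag{3}$$
In particular, $z_*$ is then the only ordered stationary point of $\mathcal L$.

**Theorem 2.** *Fix $g>1/2$. There are $\Delta_0(g)$ and an absolute constant $C_0$ such that, for every $K\ge2$ and every $\Delta$-separated mixture with $\Delta\ge\Delta_0(g)$, sorted population EM converges globally*

1. *with learned weights, whenever $g\Delta^{-4}\le\gamma<1$;*
2. *with fixed weights, whenever $C_0\Delta^{-1}\le\gamma<1$.*

**Theorem 3.** *Let $K=3$ and $\mu=(-\Delta,0,\Delta)$. Fix $g>g_*$. For all sufficiently large $\Delta$, sorted population EM with learned weights converges globally whenever $g\Delta^{-4}\le\gamma<1$.*

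## V. Conclusion and Discussion

A contraction coefficient of the form $(1-\gamma)e^{-c\Delta^2}$, obtained in [1] for two symmetric components, eventually governs every trajectory of sorted EM once $\gamma$ exceeds the threshold. Below the threshold, labels can be worse than no labels.

**Example 1.** Take $\mu=(-\Delta,0,\Delta)$ with $\Delta$ large and learned weights. Let $z^0$ lie in the trap for $\gamma=0.11\Delta^{-4}$. From $z^0$, sorted EM converges to the truth when $\gamma=0$, by [10]. It misses two of the three clusters forever when $\gamma=0.11\Delta^{-4}$. It converges to the truth again when $\gamma\ge0.12\Delta^{-4}$.

The two exponents have a simple interpretation. Suppose two components share a cluster at distance $\sigma$ from each other. The labels pull the misplaced one with force $\gamma\Delta$, against a restoring force of order $\sigma^3$. With fixed weights it escapes when $\sigma$ has order one. With learned weights it can escape earlier by giving up weight. The term $\gamma\log w_k$ blocks this route until $\gamma\Delta\sigma$ has order $\gamma$, that is, until $\sigma$ has order $1/\Delta$.

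Our results concern population EM on the line, with equal true weights and large separation. We do not treat $0<\gamma<e^{-\Delta^2/50}$. For general mixtures with learned weights, we locate the worst-case constant only within $[g_*,1/2]$.

## VI. Proof of Theorem 1

Throughout the proofs, $o(1)$ refers to $\Delta\to\infty$. The constants $c,C$ and all error terms are uniform in $K,\mu,\gamma,z$, but may depend on $g$ when the weights are learned.

Translate so that $\mu=(-2\Delta,-\Delta,0)$. Put $\alpha=(\gamma\Delta)^{1/3}$, which is small in both items. We use the coordinates $\theta_1$, $s=w_2+w_3$, $\omega=w_2/w_3$, $\xi$ and $\zeta$, where
$$\theta_2=\alpha^2\zeta-\alpha\omega^{-2/3}\xi,\qquad\theta_3=\alpha^2\zeta+\alpha\omega^{1/3}\xi.$$
Under the probabilities $w_2/s$ and $w_3/s$, these two means have average $\alpha^2\zeta$ and variance $v=\alpha^2\omega^{-1/3}\xi^2$. Let $\bar\theta=-\Delta(3-\gamma)/(2-\gamma)=-3\Delta/2+O(1)$, and let $\mathcal B$ be the box
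$$|\theta_1-\bar\theta|\le1,\quad|s-1-\gamma|\le\tfrac12,\quad\omega_*\le\omega\le2,\quad\tfrac12\le\xi\le2,\quad|\zeta|\le1.$$
For fixed weights, set $s=2$ and $\omega=1$ instead. Every point of $\mathcal B$ has the second property of a trap.

In $\int p_*\log p=\sum_l\mathbb E\log p(\mu_l+Z)$, keep only the first term of $p$ for $l=1,2$, and only the last two terms for $l=3$. Let $a$ and $a'$ be a kept and a dropped mean, measured from $\mu_l$. Then $|a'-a|=3\Delta/2+O(1)$ and $a'^2-a^2\ge3\Delta^2/4-O(\Delta)$, so
$$\mathbb E\Big(\frac{\phi(Z-a')}{\phi(Z-a)}\Big)^{1/6}=\exp\Big(\frac{(a'-a)^2}{72}-\frac{a'^2-a^2}{12}\Big)\le e^{-\Delta^2/32+O(\Delta)}.$$
The weights are bounded above and below, and $\log(1+x)\le6x^{1/6}$. Hence the total error is $O(e^{-\Delta^2/33})$. This is $o(\alpha^4)$ because $\gamma\ge e^{-\Delta^2/50}$.

For the cluster at zero, the kept terms equal $s\phi\ell$, where
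$$\ell(y)=\sum_{i=2,3}\frac{w_i}se^{\theta_iy-\theta_i^2/2}=1+\alpha^2\zeta y+\frac v2(y^2-1)+O(\alpha^3e^{2|y|}).$$
Since $\mathbb E\ell(Z)=1$ and $\ell(y)\ge e^{-|y|-1}$, Taylor's formula gives
$$-\mathbb E\log\ell(Z)=\tfrac12\mathbb E(\ell(Z)-1)^2+O(\alpha^6)=\frac{\alpha^4\zeta^2}2+\frac{v^2}4+O(\alpha^5).$$
Adding the label terms and using $\gamma\Delta=\alpha^3$, we obtain on $\mathcal B$
$$\begin{aligned}\mathcal L={}&\text{const}-\frac{2-\gamma}2(\theta_1-\bar\theta)^2+(2-\gamma)\log(3-s)+(1+\gamma)\log s\\&+\gamma\log\frac\omega{(1+\omega)^2}+\alpha^4\Big[\omega^{-2/3}\Big(\xi-\frac{\xi^4}4\Big)-\frac{\zeta^2}2+O(\alpha)+o(1)\Big].\end{aligned}\tag{4}$$

### A. Item 1)

Here $\alpha\le1/\Delta$ and $\alpha^4\le\gamma$. First omit the error terms in (4). For each $\omega$, the maximum is at $(\theta_1,s,\xi,\zeta)=(\bar\theta,1+\gamma,1,0)$. Moving any of these four coordinates to the boundary costs at least $c\alpha^4$. The maximum value is a constant plus $\gamma\Psi(\omega)$, where
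$$\Psi(\omega)=\log\frac\omega{(1+\omega)^2}+\frac34\alpha\Delta\,\omega^{-2/3},\qquad\Psi'(\omega)=\frac{G(\omega)^{1/3}-(\gamma\Delta^4)^{1/3}}{2\omega^{5/3}}.$$
Since $\gamma\Delta^4\le g<G(\omega_*)$, the function $\Psi$ rises by at least $c$ just to the right of $\omega_*$. Since $G<0$ on $(1,2]$, it falls by at least $c$ there. The whole boundary of $\mathcal B$ is therefore at least $c\alpha^4$ below the maximum. The errors in (4) are $o(\alpha^4)$, so the compact set $\mathcal S$ of maximizers of $\mathcal L$ on $\mathcal B$ lies in the interior.

Points of $\mathcal S$ are stationary, hence fixed by (2). By continuity, $M_\gamma$ maps a neighborhood of $\mathcal S$ into the interior of $\mathcal B$. For small $\delta>0$, the set
$$\mathcal U=\{z\in\mathcal B:\mathcal L(z)>\max\nolimits_{\mathcal B}\mathcal L-\delta\}$$
is open and lies in that neighborhood. EM does not decrease $\mathcal L$, so $M_\gamma(\mathcal U)\subset\mathcal U$. Thus $\mathcal U$ is a trap.

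### B. Item 2)

Only $\theta_1,\xi,\zeta$ vary, and the boundary again costs $c\alpha^4$ with an absolute constant $c$. This exceeds the errors in (4) when $\alpha\le c_0^{1/3}$ is small enough and $\Delta$ is large. The rest of the argument is unchanged.

For $K>3$, in either item, add true means at $R,2R,\dots,(K-3)R$. Put $S=w_1+w_2+w_3$. As $R\to\infty$, the function $\mathcal L$ tends to the three-component objective with weights $3w_i/S$, plus
$$\text{const}+3\log(S/3)+\sum_{k>3}(\log w_k-e_k^2/2).$$
The convergence is uniform in $\gamma$ and on compact sets in the coordinates $(e,w)$. The added term has a strict maximum at $S=3$, $w_k=1$, $e_k=0$. For large $R$, the same argument applies to the product of $\mathcal B$ with a small box around this maximum. ∎

## VII. Proof of Theorem 2

We may assume $\gamma\ge\Delta^{-5}$ and $p_*\le1$. Put $\tau=\sqrt\Delta$. We write $\varepsilon$ for any quantity that is $O(e^{-c\Delta})$, and call it *negligible*. Factors of $\Delta$ or $1/\gamma$ preserve negligibility.

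### A. Nearly stationary points

Define
$$H(x)=\bar\gamma\int\frac{p_*(y)}{p(y)}\phi(y-x)\,dy,\qquad b_k=\frac\gamma{w_k}.$$
By (2), $\nu_k=\gamma+w_kH(\theta_k)$ and $\nu_k(\theta_k^+-\theta_k)=w_kH'(\theta_k)-\gamma e_k$.

Call an ordered point with all $w_k\ge\gamma$ *nearly stationary* if, for every $k$, we have $\nu_k|\theta_k^+-\theta_k|\le\gamma/\Delta$ and, for learned weights, $|\nu_k-w_k|\le\gamma/\Delta$. Equivalently,
$$|H'(\theta_k)-b_ke_k|\le b_k/\Delta,\tag{5}$$
$$|1-H(\theta_k)-b_k|\le b_k/\Delta\qquad\text{(learned weights only)}.\tag{6}$$
The main task is to show that such a point satisfies $\max_k|e_k|\le\tau$. Through Section VII-D, suppose it does not. After reflecting the line if necessary, $\max_ke_k>\tau$.

**Lemma 4.** *There is an index $j\ge2$ such that, after translating $\mu_j$ to zero:*

*(a) $|\theta_j|\le\tau$, $|\theta_{j-1}|\le4\tau$, and $e_i\le\tau$ for all $i\ge j$;*

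*(b) no fitted mean lies in $(\mu_{j-1}+\tau,-4\tau)\cup(4\tau,\mu_{j+1}-\tau)$, where $\mu_{K+1}=\infty$.*

*Proof.* If $e_i\ge2$, then (5), together with (6) for learned weights, gives
$$\gamma\le H(\theta_i)+H'(\theta_i)\le\int_{\theta_i-1}^\infty(1+y-\theta_i)\frac{\phi(y-\theta_i)}{p(y)}p_*(y)\,dy.\tag{7}$$
The fraction in the integrand is at most $1/\gamma$. Let $k$ be the largest index with $e_k>\tau$. If $k=K$, the integral for $i=k$ is negligible, a contradiction. So $j=k+1\le K$.

Suppose $e_j<-\tau$. For $l\le k$ and $d=\theta_k-\mu_l>\tau$,
$$\phi(y-\mu_l)/p(y)\le\gamma^{-1}e^{-d(y-\theta_k)-d^2/2}.$$
The reflected bound holds for $l\ge j$. Hence the integral of $p_*/p$ over $[\theta_k-2,\theta_j+2]$ is negligible. Let $\tilde H$ be the part of $H$ coming from the remaining values of $y$. Then $H-\tilde H$ and its first two derivatives are negligible, and $\tilde H''\ge3\tilde H\ge0$ on $[\theta_k,\theta_j]$.

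By (5), $H'(\theta_k)>0>H'(\theta_j)$. So $H$ attains its maximum over $[\theta_k,\theta_j]$ at an interior point, where $H''\le0$. This maximum is therefore negligible. Convexity of $\tilde H$ also gives $H'(\theta_k)\le H'(\theta_j)+\varepsilon\le\varepsilon$. These two bounds contradict (7). Thus $|e_j|\le\tau$, and we set $\mu_j=0$.

Now suppose $\theta_i=-d\in(\mu_{j-1}+\tau,-4\tau)$. Then $i<j$ and $e_i>\tau$. The interval $[\theta_i-1,-d/4]$ is at least $\tau-1$ from the true means on its left, and at least $d/4\geq\tau$ from those on its right. Its contribution to (7) is negligible. For $y\ge-d/4$,
$$\frac{\phi(y-\theta_i)}{p(y)}\le\frac{\phi(y-\theta_i)}{\gamma\,\phi(y-\theta_j)}\le\gamma^{-1}\exp\Big(-\frac{3d}4\Big(y+\frac{3d}8\Big)\Big),$$
so the remaining contribution is also negligible. This contradicts (7). The reflected argument completes (b). Finally, $\mu_{j-1}+\tau<\theta_{j-1}\le\tau$, so (b) gives $|\theta_{j-1}|\le4\tau$. ∎

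The next lemma makes the estimates independent of $K$.

**Lemma 5.** *If $|e_l|\le\tau$ and $R\ge\tau$, the components with $2\tau\le|\theta_i-\mu_l|\le R$ have total weight at most $CR/\gamma$.*

*Proof.* Take $\mu_l=0$. By symmetry it suffices to treat $I=\{i:-R\le\theta_i\le-2\tau\}$. In both models $w_i\le2\nu_i/\gamma$. So we must show that $W=\sum_I\nu_i\le CR$, and we may assume $W\ge1$.

The function $f(y)=\sum_I[\gamma\phi(y-\mu_i)+\bar\gamma q_i(y)p_*(y)]$ is at most $1$ and has mass $W$. Its barycenter is $\sum_I\nu_i\theta_i^+/W\ge-R-1$. For $i\in I$ we have $\mu_i\le-\Delta$, and $\phi(y-\theta_i)/\phi(y-\theta_l)\le e^{-y}$ for $y\geq0$. Hence $f(y)\le3W\gamma^{-2}e^{-y}$ for $y\ge0$.

Put $S=R+2+\log(3W/\gamma^2)$. To the right of $-R-1$, the mass of $f$ is at most $S$, and its first moment about that point is at most $S^2$. To the left, the absolute first moment is at least $(W-S)_+^2/2$, because $f\le1$. The barycenter bound forces $W\le3S$. As $\log(1/\gamma)\le R$, this gives $W\le CR$. ∎

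### B. The gradient function near the shared cluster

Keep $\mu_j=0$. Let $N=\{i:|\theta_i|\le4\tau\}$, a set of consecutive indices containing $j-1$ and $j$. Define
$$p_N(y)=\sum_{i\in N}w_i\phi(y-\theta_i),\qquad r=\frac\phi{p_N},\qquad h=\bar\gamma\,r*\phi,\qquad D=\Delta-\Delta^{0.9}.$$
Let $F_\pm$ be the part of $H$ coming from $\pm y>D+5\tau$, and let $F=F_-+F_+$. Differentiating the kernel $\phi(y-x)$ shows that for $|x|\le4\tau$,
$$F''\ge D|F'|,\qquad F_\pm''\ge0,\qquad F_-'\le0,\qquad F_-'''\le0,\qquad0\le F_+\le F_+'.\tag{8}$$

**Lemma 6.** *On $|x|\le4\tau$, the function $H-h-F$ and its derivative are at most $\varepsilon b_j$ in absolute value. If $j+1\notin N$, then also $F_+'(\theta_j)\le\varepsilon b_j$.*

*Proof.* For $|x|\le4\tau$, comparison with component $j$ gives
$$\frac{\phi(y-x)}{p(y)}\le\frac{\phi(y-x)}{p_N(y)}\le\frac{b_j}\gamma e^{5\tau|y|+\Delta}.\tag{9}$$
On $|y|\le D+5\tau$ we have $0\le p_*-\phi\le e^{-c\Delta^{1.8}}$. By (9), replacing $p_*$ by $\phi$ there costs $\varepsilon b_j$. Discarding $|y|>\Delta/4$ from the resulting integral, and from $h$, also costs $\varepsilon b_j$.

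On $|y|\le\Delta/4$, Lemmas 4(b) and 5 give $p-p_N\le e^{-\Delta^2/4}$, whereas $p_N\ge\gamma\phi(\Delta/4+\tau)\ge e^{-\Delta^2/16}$. So replacing $p$ by $p_N$ costs $\varepsilon b_j$. Differentiation only inserts a factor $y-x$ in these estimates.

For the last claim, note that $w_jF_+'(\theta_j)\le\int_D^\infty(y+\tau)q_jp_*\,dy$. This is negligible if $j=K$. Otherwise put $d=\mu_{j+1}$. Since $j+1\notin N$, Lemma 4 gives $|e_{j+1}|\le\tau$, and Lemma 5 gives $w_j\le Cd/\gamma$. For $D\le y\le3d/4$ we have $p_*(y)\le Ce^{-y^2/18}$. For $y\ge3d/4$, comparison with component $j+1$ gives $q_j(y)\le Cd\gamma^{-2}e^{-dy/4}$. The integral is again negligible. ∎

Put $\psi=h'/h$ and $\kappa=-\psi'$, so that $h''=h(\psi^2-\kappa)$. Let
$$\tilde q_i(y)=\frac{w_i\phi(y-\theta_i)}{p_N(y)},\qquad\eta(y)=\sum_{i\in N}\tilde q_i(y)\theta_i.$$
Then $r'/r=-\eta$. Write $\mathbb E_x$ for expectation when $Y$ has density proportional to $r(y)\phi(y-x)$. Differentiating either factor of the convolution gives
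$$\begin{aligned}\psi(x)&=\mathbb E_xY-x=-\mathbb E_x\eta(Y),\\ \kappa(x)&=1-\operatorname{Var}_xY=\operatorname{Cov}_x(\eta(Y),Y)=\mathbb E_x\eta'(Y)-\operatorname{Var}_x\eta(Y).\end{aligned}\tag{10}$$
Set $\delta=0$ if $j+1\in N$, and $\delta=\max\{0,-\psi(\theta_j)\}$ otherwise.

**Lemma 7.** *We have $0\le\kappa\le1$ and $|\kappa'|\le24\tau\kappa$. Moreover, $\delta\le2/\Delta$ and $\delta\,h(\theta_j)\le2b_j/\Delta$.*

*Proof.* The derivatives $\eta'$ and $\eta''$ are the second and third central moments of the means under $\tilde q(y)$. Thus $\eta'\ge0$ and $|\eta''|\le8\tau\eta'$, and (10) gives $0\le\kappa\le1$. For independent standard normal $Z,Z'$,
$$\kappa(x)=\frac{\bar\gamma^2}{2h(x)^2}\,\mathbb E\big[r(x+Z)\,r(x+Z')\,(\eta(x+Z)-\eta(x+Z'))(Z-Z')\big].$$
The integrand is nonnegative. The logarithmic derivatives of $r$ and $h$ are bounded by $4\tau$, and that of the difference of the $\eta$'s by $8\tau$. This proves the bound on $\kappa'$.

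Suppose $\delta>0$. Then $j=\max N$, so $\eta\le\theta_j$, and (10) gives $\delta\le\theta_j$. By (5), (8) and Lemma 6,
$$-\delta\,h(\theta_j)=h'(\theta_j)\ge b_j(\theta_j-2/\Delta).$$
Both bounds on $\delta$ follow. ∎

### C. Item 1)

For $0\le\lambda\le D$, consider $U=H'+\lambda(H-1)$. Let $i\in N$ with $i<j$. Since $e_i\ge\Delta-4\tau\ge D+2$, (5) and (6) give
$$U(\theta_i)\ge0,\qquad U(\theta_j)\le-b_j(\lambda-\tau-2).$$
Subtracting, and using Lemma 6 and $-h''\le h\kappa$, we obtain
$$b_j(\lambda-2\tau)\le\int_{\theta_i}^{\theta_j}\big[h(\kappa-\lambda\psi)-(F''+\lambda F')\big]dx.\tag{11}$$
By (8), $F''+\lambda F'\ge0$. Thus the distant clusters on both sides may be dropped from (11), however large their contribution is.

Take $\lambda=D$ and write $h_0=h(\theta_j)$, $\kappa_0=\kappa(\theta_j)$. Inequality (11) implies $\theta_{j-1}<\theta_j$, so $\eta$ is strictly increasing and $\kappa>0$. If $\delta>0$, log-concavity gives $h(x)\le h_0e^{\delta(\theta_j-x)}\le2h_0$ on $[\theta_i,\theta_j]$. By Lemma 7, replacing $\psi$ by $\psi+\delta$ then costs at most $20\tau b_j$. Together with the reflected argument, this yields, for $i\in N$,
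$$b_j(D-22\tau)\le\int_{\theta_i}^{\theta_j}h\,\big(\kappa-D(\psi+\delta)\big)\,dx\qquad(i<j),\tag{12}$$
$$b_j(D-22\tau)\le\int_{\theta_j}^{\theta_i}h\,(\kappa+D\psi)\,dx\qquad(i>j).\tag{13}$$

By Lemma 7, the factor multiplying $h$ has derivative $(1+o(1))D\kappa$ in (12) and $-(1+o(1))D\kappa$ in (13). In each case it decreases as $x$ moves away from $\theta_j$, so it must be positive at $\theta_j$. Put
$$a=D(\psi(\theta_j)+\delta)/\kappa_0.$$
Then (12) gives $a<1$. If $j+1\in N$, then (13) gives $a>-1$. Otherwise $a\ge0$ by the definition of $\delta$.

In particular, $|\psi(\theta_j)|\le3/D$. Hence $h=(1+o(1))h_0$ and $\kappa=(1+o(1))\kappa_0$ on $|x-\theta_j|\le5/D$. At distance $u/D$ from $\theta_j$, with $0\le u\le5$, the two integrands equal
$$h_0\kappa_0\,(1\mp a-u+o(1)),$$
with the upper sign in (12). Their integrals over $0\le u\le5$ are negative, and the integrands remain negative for $u>5$. So $u_i=D|\theta_i-\theta_j|$ is less than $5$ for each $i\in N\setminus\{j\}$, and
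$$(1-o(1))\,b_jD^2\le h_0\kappa_0\,u_i\big(1\mp a-u_i/2+o(1)\big).$$
Positivity of the right side bounds each $u_i$. We also choose $i=j-1$ if $a\ge0$, and $i=j+1$ if $a<0$, and maximize the right side over $u_i$. The two conclusions are
$$\max_iu_i\le2(1+|a|)+o(1),\qquad b_jD^2\le h_0\kappa_0\Big(\frac{(1-|a|)^2}2+o(1)\Big).\tag{14}$$

Let $s=\sum_Nw_i$ and $\rho=w_j/s$. Let $v$ be the variance of the means in $N$ under the probabilities $w_i/s$. For $i\in N$,
$$\phi(y-\theta_i)/\phi(y-\theta_j)=e^{O((|y|+\tau)/\Delta)}.$$
Up to factors of this form, $r(y)\phi(y-\theta_j)$ equals $\phi(y)/s$, and $\eta'(y)$ equals $v$. By (10),
$$h_0\le\frac{1+o(1)}s,\qquad\kappa_0\le(1+o(1))v,\qquad v\le(1-\rho)\frac{\max_iu_i^2}{D^2}.\tag{15}$$
Substituting (15) and $b_j=\gamma/(\rho s)$ into (14) gives
$$\gamma\Delta^4\le2\rho(1-\rho)(1-a^2)^2+o(1)\le\tfrac12+o(1).\tag{16}$$
This contradicts the hypothesis of Item 1).

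### D. Item 2)

Now $b_i=\gamma$, and $h(\theta_i)=\bar\gamma\,\mathbb E\tilde q_i(Z)\le1$ for $i\in N$. For $i,i+1\in N$, (5), Lemma 6 and the convexity of $F$ give
$$h'(\theta_i)-h'(\theta_{i+1})\ge\gamma\Delta/2.\tag{17}$$
Thus $h''=h(\psi^2-\kappa)$ is negative somewhere between $\theta_i$ and $\theta_{i+1}$, and there $|\psi|<1$. Since $\psi$ is nonincreasing, $\psi(\theta_i)>-1$ and $\psi(\theta_{i+1})<1$. Using Lemma 7 when $j+1\notin N$, we conclude that $|\psi(\theta_j)|<1$. Hence $h'(\theta_j)\ge-1$.

If $j-2\in N$, then $h'(\theta_{j-1})\le1$, and (17) gives $\gamma\Delta\le4$. Otherwise put $u=\theta_j-\theta_{j-1}$, so that
$$\eta(y)\ge\theta_j-u\,\tilde q_{j-1}(y),\qquad\tilde q_{j-1}(y)\le\min\{1,e^{-u(y-\theta_j+u/2)}\}.$$
Let $V$ be any random variable with variance at most $1$ and mean at least $\theta_j-A$. Chebyshev's inequality gives
$$(1+u)\,\mathbb E\tilde q_{j-1}(V)\le(1+u)\big(\mathbb P(V<\theta_j-u/4)+e^{-u^2/4}\big)\le C(A),\tag{18}$$
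where $C(A)$ depends only on $A$.

First apply (18) to the law defining $\mathbb E_{\theta_j}$, for which (10) allows $A=1$. Since $\mathbb E_{\theta_j}\eta(Y)=-\psi(\theta_j)<1$, we get $\theta_j\le A_1:=1+C(1)$. Next apply (18) to $V=Z$ with $A=A_1$. As $\kappa\le1$, we have $\psi(\theta_{j-1})\le1+u$, and so $h'(\theta_{j-1})\le C(A_1)$. By (17), $\gamma\Delta\le2C(A_1)+2$.

Both cases contradict the hypothesis of Item 2) if $C_0$ is large enough.

### E. Convergence rate

We have shown that every nearly stationary point satisfies $\max_k|e_k|\le\tau$. By Section II-B, one step of sorted EM increases $\mathcal L$ by at least
$$\sum_k\frac{\nu_k}2(\theta_k^+-\theta_k)^2+\sum_k\nu_k\log\frac{w_k^+}{w_k}.$$
For $t\ge1$, the iterate $z^t$ is ordered and has weights at least $\gamma$. If it is not nearly stationary, then $\sum_k\nu_k=K$ and Pinsker's inequality show that the increase exceeds $\gamma^2/(2K\Delta^2)$. The log-sum inequality gives $0\le\mathcal L(z_*)-\mathcal L(z)\le B(z)$ for all $z$. Hence $z^T$ is nearly stationary for some $T$ satisfying the bound in (3).

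What remains is a local estimate of the kind in [7], [8]. Suppose $\max_k|e_k|\le\tau$. From $q_k\le\big(w_k\phi(y-\theta_k)/(w_i\phi(y-\theta_i))\big)^{1/2}$, a Gaussian integral gives
$$\mathbb Eq_k(\mu_i+Z)\le(w_k/w_i)^{1/2}e^{-(\mu_k-\mu_i)^2/9}.\tag{19}$$
The largest weight $W$ of $z^T$ therefore satisfies $W\le1+1/\Delta+\varepsilon\sqrt W$, so $W\le2$. Thus $z^T$ and $z_*$ lie in the convex set
$$\mathcal G=\{z:|e_k|\le\tau,\ \Delta^{-5}\le w_k\le2\text{ for all }k\}.$$

Let $A_k=\int(y-\mu_k)q_kp_*$. At $z_*$ we have $c_k=1$ and $A_k=0$. On $\mathcal G$, the gradients of $c_k$ and $A_k$ have $\ell^1$ norm at most
$$\begin{aligned}&C\Delta^5\sum_{l\ne k}\int q_kq_l\,(\Delta+|y-\mu_k|+|y-\mu_l|)^2p_*\\&\qquad\le\Delta^C\sum_{l\ne k}\sum_ie^{-[(\mu_k-\mu_i)^2+(\mu_l-\mu_i)^2]/28}\le e^{-\Delta^2/30}.\end{aligned}$$
Here we applied Hölder's inequality with three equal exponents, and then (19), to each term of $p_*$.

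It follows that $|c_k-1|$ and $|A_k|$ are at most $e^{-\Delta^2/30}\|z-z_*\|_\infty$. Since $\nu_k-1=\bar\gamma(c_k-1)$ and $\theta_k^+-\mu_k=\bar\gamma A_k/\nu_k$, the contraction in (3) holds on $\mathcal G$. The new point is ordered and lies in $\mathcal G$, so the contraction persists. ∎

## VIII. Proof of Theorem 3

By Section VII-E and symmetry, it suffices to exclude a nearly stationary point with $\max_ke_k>\tau$. Suppose one exists. The estimates of Sections VII-A to VII-C require only $\gamma\ge\Delta^{-5}$, so they apply. In particular, (16) shows that $\gamma$ has order $\Delta^{-4}$. Let $J=[\theta_{j-1},\theta_j]$, and write its length as $u/D$, where $u<5$.

Suppose first that $N=\{1,2,3\}$. Then $p=p_N$, and $\phi(y-x)/p(y)\ge c$ for $x\in J$ and $|y|\le2\Delta$. The cluster at $\mu_{j-1}=-\Delta$ gives $F''\ge c\Delta^2$ on $J$. For $\lambda=D/2$, the integrand in (11) is then at most $O(1)-F''/2<0$, a contradiction.

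Hence $N=\{j-1,j\}$. Put $b=b_{j-1}$ and $\omega=w_{j-1}/w_j=b_j/b$, so that $\rho=1/(1+\omega)$. Now $v=\rho(1-\rho)u^2/D^2$, and (14) and (15) give
$$b_jD^2\le h_0\kappa_0\le(1+o(1))\frac{\rho(1-\rho)u^2}{sD^2}.\tag{20}$$
Since $b_j=\gamma/(\rho s)$, the quantities $\rho$, $1-\rho$ and $u$ are bounded away from zero. Also $b$, $b_j$ and $h_0\kappa_0/\Delta^2$ have the same order.

By Lemma 7 and (20), $|\psi|\le\delta+C\kappa_0/D=O(\kappa_0/D)$ on $J$. Therefore
$$h''=-(1+o(1))h_0\kappa_0\quad\text{on }J.\tag{21}$$
By (8) and Lemma 6, $H=h+F_-$ on $J$, up to an error $\varepsilon b$ in value and derivative. Conditions (5) and (6) become
$$H'(\theta_{j-1})=(1+o(1))b\Delta,\qquad H'(\theta_j)=o(b\Delta),\qquad H(\theta_j)-H(\theta_{j-1})=(1-\omega+o(1))b.\tag{22}$$

Since $F_-$ is convex, (21) and (22) give $b\Delta\le(1+o(1))h_0\kappa_0u/D$. Using (20) and $b=\gamma/((1-\rho)s)$, we get
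$$\gamma\Delta^4\le\rho(1-\rho)^2u^3+o(1)=\frac{\omega^2u^3}{(1+\omega)^3}+o(1).\tag{23}$$

By (8), $F_-'$ is concave, so the trapezoidal rule underestimates its integral over $J$. By (21), the rule is exact for $h'$ up to $o(b)$. Hence
$$H(\theta_j)-H(\theta_{j-1})\ge\frac u{2D}\big(H'(\theta_{j-1})+H'(\theta_j)\big)-o(b).$$
With (22), this says that $u\le2(1-\omega)+o(1)$. In particular $\omega<1$, and (23) gives
$$\gamma\Delta^4\le G(\omega)+o(1)\le g_*+o(1).$$
This contradicts $\gamma\Delta^4\ge g>g_*$. ∎
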